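\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prp}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notations}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Prf}[Thm]{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ev}{\textsc{e}}
\newcommand{\rec}{\mathrm{rec}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Exact growth optimality in simulation-based hypothesis testing\\ with accessible seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

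\begin{document}
\maketitle

\begin{abstract}
We test $H_0: Q=P_0$ vs.\ $H_1: Q=P_1$ from an i.i.d.\ data stream, where $P_0$ is given by a simulator that may be called $K$ times per observation. Forr\'e and Brenner learn an \Ev-variable whose growth rate is $\KL(P_1\|P_0)$ up to learning errors and a penalty for finite $K$. If only the outputs of the simulator are used, some penalty is unavoidable: the optimal rate is known to be a weighted Jensen--Shannon divergence. We pass this limit, with the same number of calls and with validity for every simulator, by recording or choosing the simulator's random inputs. For every real $K>0$ we determine the optimal growth rate, attain it by learning without regularity assumptions, and prove a matching converse for all adaptive procedures. If the whole seed can be chosen, the rate has a closed form, and the penalty is zero if and only if $dP_1/dP_0\le K+1$. The same rate is attained when the alternative is unknown and all training is paid from the budget.
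\end{abstract}

\section{Introduction}
\label{sec:intro}

In collider physics, a theory is compared with data through a chain of programs. Random numbers are turned into a collision event, and the event is passed through an expensive model of the detector. The resulting distribution $P_0$ can be sampled, but its density cannot be evaluated. The likelihood ratio $r=dP_1/dP_0$ against a competing model $P_1$ must therefore be learned, and the number of simulated events limits the sensitivity of the analysis.

Testing by betting, see \cite{Gru24,RW25}, allows the data to be monitored as they arrive. Evidence is a product of \Ev-variables, and its growth rate is their expected logarithm under $P_1$, the \emph{\Ev-power}. With known densities the best rate is $\KL(P_1\|P_0)$. Forr\'e and Brenner \cite{FB26} replace the densities by a learned score $h$ and $K$ fresh simulations $Z_1,\dots,Z_K\sim P_0$ for each observation $X$. They use
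\begin{align}
 \frac{(K+1)\,h(X)}{h(X)+h(Z_1)+\dots+h(Z_K)}, \label{eq:softrank}
\end{align}
which is an \Ev-variable whatever the simulator is. Their main theorem, \emph{approximate growth optimality}, bounds the asymptotic learned \Ev-power from below by
\begin{align}
 \KL(P_1\|P_0)-\log\Big(1+\frac{\chi^2(P_1\|P_0)}{K+1}\Big)-\frac{\epsilon^2}{2}-\xi . \label{eq:agro}
\end{align}
Here $\epsilon$ is the error of approximating $\log r$ in supremum norm and $\xi$ is an optimization gap. The theorem assumes a compact, continuously parameterized class with integrable envelopes, and a finite $\chi^2$-divergence.

The bet \eqref{eq:softrank} is also studied in \cite{CBC26,Bor26}. Bortolato \cite{Bor26} shows that it keeps only the fraction $K/(K+1)$ of the optimal rate for local alternatives. The best possible use of the simulated outputs is known as well. Validity for every simulator makes the problem a two-sample test, whose optimal rate per observation is
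\begin{align}
 \JS_K:=\KL(P_1\|\bar P)+K\cdot\KL(P_0\|\bar P),\qquad \bar P:=\frac{P_1+KP_0}{K+1}. \label{eq:js}
\end{align}
This exponent goes back to Gutman \cite{Gut89}. Turner, Ly and Gr\"unwald \cite{TLG24} gave the corresponding \Ev-variables, and Ramdas \cite{Ram26} recently attained the rate for all pairs of distributions on a standard Borel space, with a matching upper bound. We have $\JS_K<\KL(P_1\|P_0)$ whenever $P_1\ne P_0$.

These results use only what comes out of the simulator. But a simulator is a program, and its random inputs have a known distribution. In this paper, we allow the test to \emph{record} or to \emph{choose} an input $U$, which may be the generator-level event or the entire seed. We assume nothing about how the output $Z$ depends on $U$. We then 1.) construct \Ev-variables that are valid for every simulator, 2.) show that their learned \Ev-power converges to a number $\Gamma_K\ge\JS_K$, 3.) prove that no valid procedure exceeds $\Gamma_K$, and 4.) evaluate $\Gamma_K$. With $\sigma^2(U):=\Var(r(Z)\mid U)$, the smallest possible penalty for finite $K$ is as follows.
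\begin{center}
\begin{tabular}{lll}
\toprule
 & penalty up to $o(1/K)$, & if $U$ is the entire seed,\\
access & if $\chi^2(P_1\|P_0)<\infty$ & the penalty is zero iff\\
\midrule
outputs only (earlier work) & $\chi^2(P_1\|P_0)/(2K)$ & $P_1=P_0$\\
recorded inputs & $\E[\sigma^2(U)]/(2K)$ & $\esssup r-\essinf r\le K$\\
chosen inputs & $(\E[\sigma(U)])^2/(2K)$ & $\esssup r\le K+1$\\
\bottomrule
\end{tabular}
\end{center}
For a trivial input $U$ our rate is the known optimum \eqref{eq:js}. The new results concern non-trivial inputs. By the upper bound in \cite{Ram26}, some such additional access is necessary for any further gain.

\section{Anytime-valid testing with calls to a simulator}
\label{sec:setting}

Let $\Omega$ and $\Ucal$ be standard Borel spaces and let $\mu$ be a known probability distribution on $\Ucal$. We write $\nu f:=\int f\,d\nu$, and $f\cdot\nu$ for the measure with density $f$ w.r.t.\ $\nu$. All functions are measurable.

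\begin{Def}[Simulators and access]
A \emph{simulator} is a Markov kernel $\kappa$ from $\Ucal$ to $\Omega$. A \emph{call} at the input $u$ returns a fresh draw $Z\sim\kappa_u$. The null model is $P_0:=\mu\kappa=\int\kappa_u\,\mu(du)$, and $\Pi:=\mu\otimes\kappa$ is the joint distribution of input and output. The simulator is \emph{deterministic} if $\kappa_u=\delta_{G(u)}$ for a map $G$, that is, if $u$ is the entire seed.

Under \emph{chosen access} the test selects the input of each call. Under \emph{recorded access} it decides to make a call and then sees a fresh pair $(U,Z)\sim\Pi$. The setting of \cite{FB26} is the case in which $\Ucal$ is a single point.
\end{Def}

We write $\Pbb_{Q,\kappa}$ and $\E_{Q,\kappa}$ when the data $X_1,X_2,\dots$ are i.i.d.\ from $Q$ and the simulator is $\kappa$. We abbreviate $\E_1:=\E_{P_1,\kappa}$.

\begin{Def}[Valid procedures]
\label{def:proc}
A \emph{procedure} acts in steps. Based on what it has seen and on independent auxiliary randomness, it requests the next observation, calls the simulator, or stops and reports $W\in[0,\infty]$. We put $W:=0$ if it never stops. Let $\tau$ and $n$ be the total numbers of observations and calls. The procedure is \emph{valid} if
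\begin{align}
 \E_{\mu\kappa',\kappa'}[W]\le1\qquad\text{for every simulator }\kappa'. \label{eq:valid}
\end{align}
It has \emph{budget} $K>0$ if $\E_1[n]\le K\cdot\E_1[\tau]<\infty$.
\end{Def}

This covers the test martingale of \cite{FB26} at any stopping time, as well as procedures that reuse simulations or adapt their number and inputs to the data. A procedure may be tuned to $(P_1,\kappa)$ by unlimited pre-training. As for \eqref{eq:softrank}, its validity must not depend on that training having succeeded. Only calls are charged. Computations involving just $\mu$ and functions of our own choice are free.

We use the following standard consequence of the Donsker--Varadhan formula, see \cite{RW25}.

\begin{Lem}[Upper bound on the \Ev-power]
\label{lem:dv}
If $W\ge0$ and $\E_{\Pbb'}[W]\le1$, then $\E_{\Pbb}[\log W]\le\KL(\Pbb\|\Pbb')$.
\end{Lem}

\section{Construction of \Ev-variables from the simulator's inputs}
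\label{sec:constr}

Fix a real number $K>0$. Under $H_0$, a score $h(X)$ has the unknown mean $m=P_0h$. Since $me^{1-m}\le1$, it suffices to multiply $h(X)$ by an independent non-negative variable with mean at most $e^{1-m}$. A product of $K$ independent, non-negative, unbiased estimates of $1+(1-m)/K$ is such a variable. Noise in these estimates lowers their expected logarithm, so we reduce it with a control variate $\varphi$ and a sampling density $q$.\footnote{For integer $K$ and constant $\varphi$ and $q$ we recover the product \Ev-variables of \cite{TLG24}. Weighted sampling and control variates have been used in bets on a mean in \cite{She23,Xu24}, and the advantage of comparison audits over polling audits \cite{Sta20} is a related phenomenon. The factors $\varphi-h$ resemble the dual formula of \cite{HT10}. Latent variables of a simulator are used in \cite{Bre20} to train likelihood ratios.}

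\begin{Def}[Designs]
A \emph{design} is a triple $\theta=(h,\varphi,q)$ of functions $h:\Omega\to[0,\infty)$ and $\varphi,q:\Ucal\to[0,\infty)$ with
\begin{align}
 \sup h\le\inf\varphi,\qquad \mu\varphi=K+1,\qquad \mu q=1 .
\end{align}
Let $L\in\{\lfloor K\rfloor,\lceil K\rceil\}$ be random with mean $K$. Independently of $L$ and of the observation $X$, draw i.i.d.\ inputs $U_k\sim q\cdot\mu$, call the simulator to get $Z_k\sim\kappa_{U_k}$ for $k\le L$, and put
\begin{align}
 E^{\theta}:=h(X)\prod_{k=1}^{L}\frac{\varphi(U_k)-h(Z_k)}{K\,q(U_k)} . \label{eq:evar}
\end{align}
\end{Def}

The constraints do not involve $\kappa$, and they imply $h\le K+1$. For integer $K$ exactly $K$ calls are made. Designs with $q\equiv1$ need only recorded access.

\begin{Lem}[Validity]
\label{lem:valid}
For every design $\theta$ and every simulator $\kappa'$ we have $E^\theta\ge0$ and $\E_{\mu\kappa',\kappa'}[E^\theta]\le1$.
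\end{Lem}

Indeed, let $m:=(\mu\kappa')h$. Each factor of the product is non-negative and has mean
\begin{align*}
 y=\frac1K\int_{\{q>0\}}\big(\varphi(u)-\kappa'_uh\big)\,\mu(du)\le1+\frac{1-m}{K}.
\end{align*}
So $E^\theta$ has mean $m\,y^{\lfloor K\rfloor}\big(1+(K-\lfloor K\rfloor)(y-1)\big)\le m\,e^{K(y-1)}\le m\,e^{1-m}\le1$.

The \Ev-power of $E^\theta$ is
\begin{align}
 J_K(\theta):=\E_1[\log E^\theta]=P_1\log h+K\int q(u)\log\frac{\varphi(u)-h(z)}{K\,q(u)}\,\Pi(du,dz), \label{eq:J}
\end{align}
where the integrand is zero if $q(u)=0$. Jensen's inequality gives
\begin{align}
 J_K(\theta)\le P_1\log h+K\log\Big(1+\frac{1-P_0h}{K}\Big)\le P_1\log h+1-P_0h . \label{eq:jensen}
\end{align}
We define
\begin{align}
 \Gamma_K:=\sup_\theta J_K(\theta),\qquad \Gamma^{\rec}_K:=\sup_{\theta:\ q\equiv1}J_K(\theta).
\end{align}
The trivial design $(1,K+1,1)$ and \eqref{eq:jensen} show that $0\le\Gamma_K^{\rec}\le\Gamma_K\le1+\log(K+1)$.

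The next result identifies the least favorable simulator. It is a duality of the reverse information projection type \cite{Gru24,LRR25}, which we prove directly.

\begin{Prp}[Optimal design for a fixed sampling density, see Proof \ref{prf:dual}]
\label{prp:dual}
For all $P_1$, $\kappa$ and $q$ we have
\begin{align}
 \max_{h,\varphi}J_K(h,\varphi,q)=\min_{\kappa'}\Big\{\KL(P_1\|\mu\kappa')+K\int q(u)\KL(\kappa_u\|\kappa'_u)\,\mu(du)\Big\}, \label{eq:dual}
\end{align}
and both extrema are attained.
\end{Prp}

\begin{Thm}[The optimal penalty for finite $K$, see Proof \ref{prf:value}]
\label{thm:value}
Let $D:=\KL(P_1\|P_0)$. In points 2 and 3 assume $P_1\ll P_0$ and let $r:=dP_1/dP_0$.
\begin{enumerate}
\item Comparison: $\JS_K\le\Gamma_K^{\rec}\le\Gamma_K\le D$, and $\JS_K=\Gamma_K$ if $\Ucal$ is a single point. For integer $K$, every \Ev-variable of the form \eqref{eq:softrank} has \Ev-power at most $\JS_K$.
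\item Entire seed: let $\kappa$ be deterministic, and let $b\in[K,K+1]$ solve $P_0\max(r,b)=K+1$. Then
\begin{gather}
 \Gamma_K=P_1\log\min(r,b)+(K+1)\log\frac{K+1}{b}, \label{eq:closed}\\
 P_1\log\min(r,K+1)\le\Gamma_K\le P_1\log\min\big(r,e(K+1)\big). \label{eq:sandwich}
\end{gather}
We have $\Gamma_K>\JS_K$ unless $P_1=P_0$. With essential bounds taken under $P_0$,
\begin{align}
 \Gamma_K=D\iff\esssup r\le K+1,\qquad \Gamma_K^{\rec}=D\iff\esssup r-\essinf r\le K. \label{eq:threshold}
\end{align}
\item Partial seed: if $\chi^2(P_1\|P_0)<\infty$ and $\sigma^2(u):=\Var_{\kappa_u}(r)$, then
\begin{align}
 \lim_{K\to\infty}K(D-\Gamma_K)=\tfrac12(\mu\sigma)^2,\qquad \lim_{K\to\infty}K(D-\Gamma^{\rec}_K)=\tfrac12\,\mu(\sigma^2).
\end{align}
\end{enumerate}
\end{Thm}

The optimal designs depend on the unknown pair $(P_1,\kappa)$. We learn them from the same simulations as in \cite{FB26}, except that the inputs of the null simulations are kept.

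\begin{Not}
\label{not:train}
A \emph{training block} $Y$ consists of $Z^1\sim P_1$, a copy of $L$, and pairs $(U_k,Z_k)\sim\Pi$ for $k\le L$, all drawn independently. Put
\begin{align}
 \ell_\theta(Y):=\log h(Z^1)+\sum_{k=1}^Lq(U_k)\log\frac{\varphi(U_k)-h(Z_k)}{K\,q(U_k)},
\end{align}
which has mean $J_K(\theta)$. Let $J_{K,N}(\theta)$ be its average over $N$ independent blocks. An estimator $\hat\theta_N$ in a class $\Theta$ has \emph{optimization gap} $\xi_N$ if $J_{K,N}(\hat\theta_N)\ge\sup_\Theta J_{K,N}-\xi_N$. The \emph{approximation gap} of $\Theta$ is $\Delta(\Theta):=\Gamma_K-\sup_\Theta J_K$.

For $M\ge2$, a design is \emph{$M$-regular} if $h(z)$, $q(u)$ and $\varphi(u)-h(z)$ lie in $[1/M,M]$ for all $u,z$. A class of designs has \emph{dimension} at most $d\ge1$ if each of its three component classes has pseudo-dimension at most $d$. These are restrictions on functions that we choose, and not on $P_1$ or $\kappa$.
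\end{Not}

\begin{Thm}[Exact growth optimality, see Proof \ref{prf:main}]
\label{thm:main}
Let $K>0$, and let $P_1$ and $\kappa$ be arbitrary.
\begin{enumerate}
\item Finite training sets: let $\Theta$ be a countable class of $M$-regular designs of dimension at most $d$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{align}
 \Gamma_K\ge J_K(\hat\theta_N)\ge\Gamma_K-\Delta(\Theta)-\xi_N-C_KM^2\sqrt{\frac{d\log(MN)+\log(1/\delta)}{N}}, \label{eq:finite}
\end{align}
where $C_K$ depends only on $K$.
\item No approximation gap: there are finite classes $\Theta_N$, not depending on $P_1$ or $\kappa$, such that estimators $\hat\theta_N\in\Theta_N$ almost surely satisfy
\begin{align}
 \Gamma_K\ge\liminf_{N\to\infty}J_K(\hat\theta_N)\ge\Gamma_K-\limsup_{N\to\infty}\xi_N . \label{eq:egro}
\end{align}
\item Converse: every valid procedure with budget $K$ satisfies
\begin{align}
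 \E_1[\log W]\le\Gamma_K\cdot\E_1[\tau]. \label{eq:converse}
\end{align}
If $\kappa$ is deterministic and $\mu$ has no atoms, this holds even if \eqref{eq:valid} is only required for deterministic $\kappa'$.
\end{enumerate}
Under recorded access the same statements hold with $q\equiv1$ and with $\Gamma_K^{\rec}$ in place of $\Gamma_K$.
\end{Thm}

For a deterministic simulator and $P_1\ll P_0$, exact maximization over $\Theta_N$ thus replaces \eqref{eq:agro} by
\begin{align}
 \lim_{N\to\infty}J_K(\hat\theta_N)=\Gamma_K\ge P_1\log\min(r,K+1)\qquad\text{a.s.}
\end{align}
Only the part of the likelihood ratio above $K+1$ is penalized. If there is no such part, the limit is $\KL(P_1\|P_0)$.

After training, we multiply independent copies $E_t$ of $E^{\hat\theta_N}$, one per observation, and reject $H_0$ when $W_t:=E_1\cdots E_t$ reaches $1/\alpha$. The anytime type-I error is at most $\alpha$ by Theorem \ref{thm:ville}. A regular design has bounded $\log E_t$, so positive \Ev-power gives a geometrically decaying type-II error by Theorem \ref{thm:azuma}.

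\begin{Rem}[An example]
Let $\mu=P_0$ be uniform on $[0,1]$, with $G(u)=u$, $r(x)=2x$ and $K=1$. The design $h(x)=2x$, $\varphi=2$, $q(u)=2(1-u)$ gives
\begin{align*}
 E^\theta=2X\cdot\frac{1-Z_1}{1-U_1}.
\end{align*}
This is valid for every simulator with outputs in $[0,1]$, and for the actual simulator it equals the likelihood ratio $2X$. Its \Ev-power is $\log2-\frac12\approx0.193$. In comparison, \eqref{eq:agro} guarantees about $0.039$ when $\epsilon=\xi=0$, the best bet of the form \eqref{eq:softrank} achieves $(1-\log2)/3\approx0.102$, and no use of the outputs alone exceeds $\JS_1\approx0.108$.
\end{Rem}

\begin{Rem}[How many simulations are needed]
Let $\kappa$ be deterministic.

a.) For a signal-plus-background model $P_1=(1-s)P_0+sP_{\mathrm{sig}}$, the penalty vanishes as soon as $K\ge s\cdot\esssup dP_{\mathrm{sig}}/dP_0$. For a weak signal this can be much less than one call per observation.

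b.) For a Gaussian mean shift, $\log r$ has distribution $\mathcal N(D,2D)$ under $P_1$. If $\log(K+1)\ge D$, then \eqref{eq:sandwich} bounds the penalty by $\sqrt{D/\pi}\,\exp\big(-(\log(K+1)-D)^2/(4D)\big)$. This decays faster than every power of $K$.

c.) The score behind \eqref{eq:closed} is Huber's truncated likelihood ratio \cite{Hub65} for a contaminated null. Here the contamination is a random fraction $1-b/(K+1)$ of seeds on which the simulator might behave differently from what was learned.
\end{Rem}

\begin{Rem}[Neural networks]
ReLU networks of a fixed architecture have finite pseudo-dimension, without any bound on their weights or inputs \cite{Bar19}. Clipping and normalizing their outputs preserves this. So \eqref{eq:finite} applies to regular designs built from such networks, say with rational weights, on non-compact spaces. By \eqref{eq:lip} below, $J_K$ is Lipschitz on $M$-regular designs for the norms of $L^1(P_0+P_1)$ and $L^1(\mu)$. Uniform approximation is therefore not needed.
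\end{Rem}

\section{Testing an unknown alternative without pre-training}
\label{sec:online}

We now test $H_0:Q=P_0$ vs.\ $H_1:Q\ne P_0$ and charge every call, including those used for training. Let $\Theta_N$ be the classes constructed for Theorem \ref{thm:main}, point 2.

At a square time $t=j^2$, make $L$ calls with inputs from $\mu$, store them with $X_t$ as the $j$-th training block, and put $E_t:=1$. At any other time, let $\hat\theta_N$ maximize $J_{K,N}$ over $\Theta_N$, where $N=\lfloor\sqrt t\rfloor$, and let $E_t$ be \eqref{eq:evar} for this design, the observation $X_t$ and fresh calls. Each round uses its own copy of $L$, so it makes $K$ calls on average. Put $W_t:=E_1\cdots E_t$ and $\tau_\alpha:=\inf\{t:W_t\ge1/\alpha\}$.

\begin{Thm}[Optimal growth and rejection time, see Proof \ref{prf:online}]
\label{thm:online}
Let $Q$ and $\kappa$ be arbitrary, and let $\Gamma$ be $\Gamma_K$ computed with $Q$ in place of $P_1$.
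\begin{enumerate}
\item If $Q=P_0$, then $(W_t)$ is a supermartingale and $\Pbb_{Q,\kappa}(\tau_\alpha<\infty)\le\alpha$.
\item If $Q\ne P_0$, then $\Gamma>0$ and
\begin{align}
 \lim_{t\to\infty}\frac{\log W_t}{t}=\Gamma\quad\text{a.s.},\qquad \lim_{\alpha\to0}\frac{\E_{Q,\kappa}[\tau_\alpha]}{\log(1/\alpha)}=\frac1\Gamma .
\end{align}
\item Let $Q\ne P_0$. Every sequential test that stops only to reject, has level $\alpha$ for all simulators, and has budget $K$ under $\Pbb_{Q,\kappa}$ satisfies $\E_{Q,\kappa}[\tau]\ge\log(1/\alpha)/\Gamma$.
\end{enumerate}
Under recorded access the same holds with $\Gamma^{\rec}_K$.
\end{Thm}

In particular, for a deterministic simulator, a test that initially knows neither $G$ nor $Q$ matches the likelihood-ratio test to first order against every $Q\le(K+1)P_0$.

\section{Discussion}

We replaced approximate growth optimality by an exact statement and found that the penalty for finite $K$ depends on how much of the simulator's randomness is accessible. With the entire seed and a bounded likelihood ratio, it vanishes at a finite budget.

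The gain has to be learned. We give no rate for the approximation gap that is uniform over simulators, and it may decrease slowly if $r\circ G$ is very irregular. For a detailed detector simulation, a low-dimensional input as in point 3 of Theorem \ref{thm:value} is the more realistic choice. We have not optimized the estimation term in \eqref{eq:finite}. Optimal rates for composite nulls and for dependent data are left open.

\appendix
\section*{Appendix}

\section{Theorems}

\begin{Thm}[Ville's inequality, see \cite{Vil39}]
\label{thm:ville}
A non-negative supermartingale with $W_0=1$ satisfies $\Pbb(\exists t:W_t\ge1/\alpha)\le\alpha$ for all $\alpha\in(0,1]$.
\end{Thm}

\begin{Thm}[Azuma--Hoeffding inequality, see \cite{Azu67}]
\label{thm:azuma}
If $S_t$ is a sum of $t$ martingale differences of absolute value at most $c$, then $\Pbb(|S_t|\ge x)\le2\exp(-x^2/(2tc^2))$ for all $x>0$.
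\end{Thm}

\begin{Thm}[Pollard's inequality, see {\cite[Theorem 9.1]{Gyo02}}]
\label{thm:pollard}
Let $\mathcal F$ be a countable class of functions with values in an interval of length $c$, and let $\rho_N$ be the empirical distribution of $N$ i.i.d.\ draws from $\rho$. If $\mathcal F$ can always be covered by $H$ balls of radius $\varepsilon/8$ in $L^1(\rho_N)$, then
\begin{align*}
 \Pbb\Big(\sup_{f\in\mathcal F}|\rho_Nf-\rho f|>\varepsilon\Big)\le8H\exp\Big(-\frac{N\varepsilon^2}{128c^2}\Big).
\end{align*}
\end{Thm}

\begin{Thm}[Haussler's bound, see \cite{Hau95}]
\label{thm:haussler}
For every probability distribution $\rho$ and $\varepsilon\in(0,1]$, a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ can be covered by $e(d+1)(2e/\varepsilon)^d$ balls of radius $\varepsilon$ in $L^1(\rho)$.
\end{Thm}

\section{Proofs}

\begin{Prf}[Proposition \ref{prp:dual}]
\label{prf:dual}
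1.) The expression in braces in \eqref{eq:dual} is the Kullback--Leibler divergence between the distributions of $(X,L,(U_k,Z_k)_{k\le L})$ under $\Pbb_{P_1,\kappa}$ and $\Pbb_{\mu\kappa',\kappa'}$. By Lemmas \ref{lem:dv} and \ref{lem:valid}, it is at least $J_K(h,\varphi,q)$ for every design and every $\kappa'$. It remains to find a design and a simulator with equality.

2.) \emph{A maximizer exists.} Put $w:=Kq$. On the convex cone of pairs with $h\ge0$, $\sup h\le\inf\varphi$ and $\mu\varphi<\infty$, consider the concave functional
\begin{align*}
 \Psi(h,\varphi):=P_1\log h+\int w(u)\log\frac{\varphi(u)-h(z)}{w(u)}\,d\Pi+K+1-\mu\varphi .
\end{align*}
The integrand in the second term is at most $\varphi(u)$, so $\Psi$ is well defined in $[-\infty,\infty)$. We have
\begin{align*}
 \Psi(ch,c\varphi)=\Psi(h,\varphi)+(K+1)\log c-(c-1)\mu\varphi .
\end{align*}
If $\Psi(h,\varphi)$ is finite, this is uniquely maximized at $c=(K+1)/\mu\varphi$. Hence $\sup\Psi=\sup_{h,\varphi}J_K(h,\varphi,q)$, and every maximizer of $\Psi$ gives a design. Also $\sup\Psi\ge\Psi(1,1+w)=0$.

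Take a maximizing sequence of designs $(h_j,\varphi_j,q)$ and let $\lambda_j:=\sup h_j\le K+1$. Replace $\varphi_j$ by $\min(\varphi_j,\lambda_j+w)$. This does not decrease $\Psi$, because $y\mapsto w\log(y-h_j)-y$ is non-increasing for $y\ge\lambda_j+w$. The triples $(\lambda_j,h_j,\varphi_j/(1+w))$ are now bounded by $K+1$, and so they are bounded in the Hilbert space $\R\times L^2(P_0+P_1)\times L^2(\mu)$. By Mazur's lemma, convex combinations of their tails converge in norm, and along a subsequence almost everywhere. By concavity these combinations still form a maximizing sequence. After a change on null sets, the limit satisfies $0\le h\le\lambda\le\varphi$ everywhere. The first two integrands of $\Psi$ are bounded above by $\log(K+1)$ and $(K+1)(1+w)$. Fatou's lemma therefore shows that $(h,\varphi)$ maximizes $\Psi$.

Let $\theta:=(h,\varphi,q)$. Define $f(u,z):=w(u)/(\varphi(u)-h(z))$ where numerator and denominator are positive, and $f:=0$ elsewhere. Since $\Psi(h,\varphi)$ is finite, we have $\varphi-h>0$ $\Pi$-a.e.\ on $\{w>0\}$, and
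\begin{align}
 \log h\in L^1(P_1),\qquad w\log f\in L^1(\Pi),\qquad J_K(\theta)=P_1\log h-\int w\log f\,d\Pi . \label{eq:Jf}
\end{align}

3.) \emph{First-order conditions.} Define a measure on $\Omega$ by $S(B):=\int_{\Ucal\times B}f\,d\Pi$. For $s\in(0,1)$, each of the following perturbations stays in the cone and cannot increase $\Psi$. In each case we divide the change of $\Psi$ by $s$ and let $s\downarrow0$, using the monotone convergence $s^{-1}\log(1+sx)\uparrow x$ for $x\ge0$.

a.) The pair $(h,\varphi+s\one_A)$ gives $\int_{A\times\Omega}f\,d\Pi\le\mu(A)$ for all $A$. So $a(u):=1-\kappa_uf(u,\cdot)\ge0$ for $\mu$-almost all $u$. We set $f(u,\cdot):=0$ on the exceptional set, so that $a\in[0,1]$ everywhere.

b.) The pair $(h-sh\one_B,\varphi)$ gives $\int_Bh\,dS\le P_1(B)$ for all $B$.

c.) The pair $(h+s\one_{\{h>0\}},\varphi+s)$ gives $P_1(1/h)+S(h=0)\le1$. Here we use $P_1(h=0)=0$.

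4.) \emph{The least favorable simulator.} The measure $T:=h^{-1}\cdot P_1+\one_{\{h=0\}}\cdot S$ satisfies $S\le T$ by b.) and $0<T(\Omega)\le1$ by c.). Let $P:=T/T(\Omega)\ge T$. Then $P-S$ is a non-negative measure of mass $\mu a$, so $P-S=(\mu a)R$ for a probability distribution $R$. Put
\begin{align}
 \kappa^*_u:=f(u,\cdot)\cdot\kappa_u+a(u)R . \label{eq:kstar}
\end{align}
This is a simulator with $\mu\kappa^*=S+(\mu a)R=P$. Hence
\begin{align}
 \mu\kappa^*\ge h^{-1}\cdot P_1,\qquad \kappa^*_u\ge f(u,\cdot)\cdot\kappa_u\quad\text{for all }u. \label{eq:dom}
\end{align}
It follows that $\KL(P_1\|\mu\kappa^*)\le P_1\log h$ and $\KL(\kappa_u\|\kappa_u^*)\le-\kappa_u\log f(u,\cdot)$. By \eqref{eq:Jf}, the expression in braces at $\kappa^*$ is at most $J_K(\theta)$. Together with 1.) this proves the claim. \qed
\end{Prf}

\begin{Prf}[Theorem \ref{thm:value}]
\label{prf:value}
1.) The design $h=dP_1/d\bar P\in[0,K+1]$, $\varphi=K+1$, $q=1$ has $(\varphi-h)/K=dP_0/d\bar P$, so its \Ev-power is $\JS_K$. Taking $\kappa'=\kappa$ in \eqref{eq:dual} gives $\Gamma_K\le D$. If $\Ucal$ is a point, taking $\kappa'=\bar P$ gives $\Gamma_K\le\JS_K$. Finally, \eqref{eq:softrank} has mean at most one under $\bar P^{\otimes(K+1)}$, so Lemma \ref{lem:dv} bounds its \Ev-power by $\JS_K$.

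2.) a.) The map $b\mapsto P_0\max(r,b)$ is continuous and lies between $b$ and $b+1$. So a solution $b\in[K,K+1]$ exists, and it satisfies $P_0(b-r)_+=K$. Consider the design
\begin{align*}
 h:=(K+1)\min(r/b,1),\qquad\varphi:=K+1,\qquad q:=(b-r\circ G)_+/K .
\end{align*}
Every factor of the product in \eqref{eq:evar} equals $(K+1)/b$. The \Ev-power is thus $P_1\log h+K\log\frac{K+1}{b}$, which is the right side of \eqref{eq:closed}. For the opposite inequality take
\begin{align*}
 \kappa'_u:=\frac{b\,\kappa_u+(r-b)_+\cdot P_0}{K+1},\qquad\text{so that}\qquad\mu\kappa'=\frac{\max(r,b)}{K+1}\cdot P_0 .
\end{align*}
Then $\KL(P_1\|\mu\kappa')=P_1\log h$ and $\KL(\kappa_u\|\kappa'_u)\le\log\frac{K+1}b$ for all $u$. Applying \eqref{eq:dual} for every $q$ proves \eqref{eq:closed}. The lower bound in \eqref{eq:sandwich} follows from $b\le K+1$ and $h\ge\min(r,K+1)$.

b.) For an arbitrary design, \eqref{eq:jensen} reads
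\begin{align}
 J_K(\theta)\le P_0\big(r\log h+r-h\big). \label{eq:pointwise}
\end{align}
The integrand is at most $r\log r$, with equality only at $h=r$. As $h\le K+1$, it is also at most $r\log(e(K+1))$. This gives the upper bound in \eqref{eq:sandwich}.

If $r\le K+1$ a.s., then \eqref{eq:sandwich} gives $\Gamma_K=D$. Otherwise, the maximum of the integrand over $h\in[0,K+1]$ is smaller than $r\log r$ on a set of positive $P_0$-measure. Then $\Gamma_K<D$ if $D$ is finite. The same holds if $D=\infty$, since $\Gamma_K$ is finite.

c.) Suppose $\esssup r-\essinf r\le K$, and choose a version of $r$ that lies between these bounds everywhere. Then $(r,K+r\circ G,1)$ is a design with $E^\theta=r(X)$, so $\Gamma^{\rec}_K=D$.

Conversely, let $\Gamma_K^{\rec}=D$, which is then finite. By Proposition \ref{prp:dual}, some design with $q\equiv1$ has \Ev-power $D$. By \eqref{eq:pointwise}, it has $h=r$ $P_0$-a.s. Equality in Jensen's inequality \eqref{eq:jensen} then forces $\varphi-h\circ G=K$ $\mu$-a.s. Hence $K+r\circ G=\varphi\ge\sup h\ge\esssup r$ holds $\mu$-a.s. This completes the proof of \eqref{eq:threshold}.

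d.) Keep $h$ and $\varphi$ from 1.), but take $q$ proportional to $K+1-h\circ G$. In \eqref{eq:J} this replaces $P_0\log(K+1-h)$ by $\log P_0(K+1-h)$. The latter is strictly larger unless $h=(K+1)r/(r+K)$ is $P_0$-a.s.\ constant, that is, unless $P_1=P_0$.

3.) a.) \emph{Upper bounds on the penalty.} Fix $\varepsilon\in(0,1)$ and a density $q\ge\varepsilon$. Put
\begin{align*}
 h:=\min(r,\varepsilon^2K),\qquad\varphi(u):=Kq(u)+\kappa_uh+1-P_0h .
\end{align*}
Since $P_0h\le1$, we have $\varphi\ge\varepsilon K\ge h$, and this is a design. Each factor of the product in \eqref{eq:evar} is at least $1+x$, where $x:=(\kappa_uh-h(z))/(Kq(u))\ge-\varepsilon$ has $\kappa_u$-mean zero. For $x\ge-\varepsilon$ we have $\log(1+x)\ge x-x^2/(2(1-\varepsilon))$. Truncation does not increase the variance, so
\begin{align*}
 K\big(D-J_K(\theta)\big)\le\frac{\mu(\sigma^2/q)}{2(1-\varepsilon)}+K\,P_1\Big(\log\frac r{\varepsilon^2K}\Big)_+\le\frac{\mu(\sigma^2/q)}{2(1-\varepsilon)}+\frac{P_0\big(r^2\one_{\{r>\varepsilon^2K\}}\big)}{\varepsilon^2}.
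\end{align*}
The last term vanishes as $K\to\infty$. For recorded access, or if $\mu\sigma=0$, take $q=1$. Otherwise take the smoothed Neyman allocation $q=\varepsilon+(1-\varepsilon)\sigma/\mu\sigma$, for which $\mu(\sigma^2/q)\le(\mu\sigma)^2/(1-\varepsilon)$. Letting $K\to\infty$ and then $\varepsilon\to0$ gives both upper bounds.

b.) \emph{Lower bounds on the penalty.} Let $v(u,z)$ be bounded with $\kappa_uv(u,\cdot)=0$ for all $u$. For large $K$ put $\kappa'_u:=(1+v(u,\cdot)/K)\cdot\kappa_u$. Then $\mu\kappa'$ has the $P_0$-density $1+\E_\Pi[v\mid Z=z]/K$. Taylor expansion gives, uniformly in $u$,
\begin{align*}
 \KL(P_1\|\mu\kappa')=D-\frac{\Pi(rv)}K+O(K^{-2}),\qquad\KL(\kappa_u\|\kappa'_u)=\frac{\kappa_u(v^2)}{2K^2}+O(K^{-3}).
\end{align*}
By \eqref{eq:dual} we get, uniformly over all designs,
\begin{align*}
 K\big(D-J_K(\theta)\big)\ge\Pi(rv)-\frac12\int q(u)\,\kappa_u(v^2)\,\mu(du)-O(1/K).
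\end{align*}
For recorded access let $v_0:=r-\kappa_ur$ on $\{\sigma<\infty\}$ and $v_0:=0$ elsewhere. Then $\Pi(rv_0)=\Pi(v_0^2)=\mu(\sigma^2)$. For chosen access let $v_0:=(\mu\sigma)(r-\kappa_ur)/\sigma(u)$ on $\{0<\sigma<\infty\}$ and $v_0:=0$ elsewhere. Then $\Pi(rv_0)=(\mu\sigma)^2$ and $\kappa_u(v_0^2)\le(\mu\sigma)^2$ for all $u$.

Obtain $v$ by truncating $v_0$ at $\pm j$ and subtracting the $\kappa_u$-mean. Then $\kappa_u(v^2)\le\kappa_u(v_0^2)$, and $v\to v_0$ in $L^2(\Pi)$ as $j\to\infty$. Since $r\in L^2(P_0)$, letting $K\to\infty$ and then $j\to\infty$ gives both lower bounds. \qed
\end{Prf}

\begin{Prf}[Theorem \ref{thm:main}]
\label{prf:main}
Constants $C$ depend only on $K$ and may change from line to line.

1.) \emph{Finite training sets.} The function $\log$ on $[1/M,M]$ and the function $(q,y)\mapsto q\log(y/(Kq))$ on $[1/M,M]^2$ are bounded by $CM^2$, and so are their first derivatives. For $M$-regular designs we thus have $|\ell_\theta|\le CM^2$ and
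\begin{align}
 |\ell_\theta-\ell_{\theta'}|(Y)\le CM^2\Big(|h-h'|(Z^1)+\sum_{k=1}^L\big(|h-h'|(Z_k)+|\varphi-\varphi'|(U_k)+|q-q'|(U_k)\big)\Big). \label{eq:lip}
\end{align}
The $N$ blocks contain at most $(K+2)N$ points in each of $\Omega$ and $\Ucal$, and the three component classes take values in $[0,2M]$. By Theorem \ref{thm:haussler}, each class has a cover of radius $1/(C\sqrt N)$ and size $(MN)^{Cd}$ in the $L^1$-norm of the corresponding empirical distribution. Choose one design in $\Theta$ for each triple of balls that contains one. By \eqref{eq:lip}, this yields an empirical $L^1$-cover of $\{\ell_\theta\}$ of radius $M^2/(8\sqrt N)$ and size $(MN)^{Cd}$. Theorem \ref{thm:pollard} now gives
\begin{align*}
 \sup_\Theta|J_{K,N}-J_K|\le CM^2\sqrt{\big(d\log(MN)+\log(1/\delta)\big)/N}
\end{align*}
with probability at least $1-\delta$. Since $J_K(\hat\theta_N)\ge\sup_\Theta J_K-\xi_N-2\sup_\Theta|J_{K,N}-J_K|$, this proves \eqref{eq:finite}.

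2.) \emph{No approximation gap.} As in \cite{Ram26}, we use partitions. Fix refining sequences of finite partitions of $\Omega$ and $\Ucal$ that generate the $\sigma$-algebras, and hence separate points.

a.) Let $\theta$ be a design with $J_K(\theta)>-\infty$. The functional $J_K$ is jointly concave in $(h,\varphi,q)$ and vanishes at $(1,K+1,1)$. Mixing $\theta$ with this design, with weight $\eta\in(0,1)$, gives \Ev-power at least $(1-\eta)J_K(\theta)$. So in the supremum defining $\Gamma_K$ we may assume that for some $\eta>0$
\begin{align}
 h\ge\eta,\qquad q\ge\eta,\qquad\inf\varphi-\sup h\ge\eta K. \label{eq:interior}
\end{align}

b.) Let $h_j$ and $\varphi_j,q_j$ be the cell averages on the $j$-th partitions w.r.t.\ $P_0+P_1$ and $\mu$, respectively. On a null cell use any value of the original function. Then $\theta_j:=(h_j,\varphi_j,q_j)$ is a design satisfying \eqref{eq:interior}. By martingale convergence, its components converge to those of $\theta$ almost everywhere and in $L^1$. Write
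\begin{align*}
 J_K(\theta)=P_1\log h+K\,\mu\Big(q\log\frac{\varphi}{Kq}\Big)+K\,\Pi\Big(q\log\Big(1-\frac h\varphi\Big)\Big).
\end{align*}
By Jensen's inequality on each cell, the middle term does not decrease when $\theta$ is replaced by $\theta_j$. By \eqref{eq:interior}, the logarithms in the other two terms are bounded uniformly in $j$, so these terms converge. Hence $\liminf_jJ_K(\theta_j)\ge J_K(\theta)$.

c.) For fixed $j$, the cellwise constant designs with $\min h>0$, $\min q>0$ and $\min\varphi>\max h$ form a subset of a Euclidean space. On this set $J_K$ is continuous for every $(P_1,\kappa)$. Choose a countable dense subset for each $j$ and enumerate the union. This list does not depend on $(P_1,\kappa)$, each member is $M$-regular for some $M$, and by a.) and b.) the supremum of $J_K$ over the list is $\Gamma_K$.

Let $\Theta_N$ be initial segments of the list that exhaust it so slowly that they are $M_N$-regular and of dimension at most $d_N$, with $M_N=O(N^{1/16})$ and $d_N=O(N^{1/2})$. Then $\Delta(\Theta_N)\to0$. By \eqref{eq:finite} with $\delta=e^{-\sqrt N}$, there is a deterministic sequence $\varepsilon_N\to0$ with
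\begin{align}
 \Pbb\big(J_K(\hat\theta_N)<\Gamma_K-\xi_N-\varepsilon_N\big)\le e^{-\sqrt N}. \label{eq:tail}
\end{align}
The Borel--Cantelli lemma gives \eqref{eq:egro}. All these steps preserve $q\equiv1$, which covers recorded access.

3.) \emph{The converse.} We use a change of measure adapted to the expected allocation of calls, as is common for bandits \cite{KCG16}. Let $\bar t:=\E_1[\tau]$. If $\bar t=0$, the procedure sees nothing and the claim follows from Jensen's inequality. So let $\bar t>0$, let $(U_k,Z_k)_{k\le n}$ be the calls, and put
\begin{align*}
 \nu(A):=\E_1\Big[\sum_{k\le n}\one_A(U_k)\Big].
\end{align*}
This measure has mass at most $K\bar t$. By the Lebesgue decomposition, there are a $\mu$-null set $A_0$ and a probability density $q$ with $\nu\le K\bar t\,q\cdot\mu$ outside $A_0$. Under recorded access $\nu=\E_1[n]\mu$, and we take $q\equiv1$.

Take $\theta$, $f$, $a$, $R$ and $\kappa^*$ from Proof \ref{prf:dual} for this $q$. For $u\in A_0$ redefine $f(u,\cdot):=1$, $a(u):=0$ and $\kappa^*_u:=\kappa_u$. This preserves \eqref{eq:Jf}, \eqref{eq:kstar} and \eqref{eq:dom}. We claim that
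\begin{align}
 \E_1\Big[W\prod_{i\le\tau}\frac1{h(X_i)}\prod_{k\le n}f(U_k,Z_k)\Big]\le1. \label{eq:key}
\end{align}
Fix the auxiliary randomness and a finite pattern of requests and calls. Its contribution to the left side is an iterated integral of a non-negative function against the measures $h^{-1}\cdot P_1$ and $f(u,\cdot)\cdot\kappa_u$. By \eqref{eq:dom}, it can only grow if these are replaced by $\mu\kappa^*$ and $\kappa^*_u$. Summing over the patterns and averaging over the auxiliary randomness bounds the left side by $\E_{\mu\kappa^*,\kappa^*}[W]\le1$.

Conditioning on the past before each step gives Wald's identities
\begin{align*}
 \E_1\Big[\sum_{i\le\tau}\log h(X_i)\Big]=\bar t\,P_1\log h,\qquad\E_1\Big[\sum_{k\le n}\log f(U_k,Z_k)\Big]=\int\kappa_u\log f(u,\cdot)\,\nu(du).
\end{align*}
Both sums are absolutely integrable, by \eqref{eq:Jf} and the choice of $q$. The function $u\mapsto-\kappa_u\log f(u,\cdot)$ vanishes on $A_0$, and it is non-negative because $\kappa_uf(u,\cdot)\le1$. Applying Jensen's inequality to \eqref{eq:key} therefore gives
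\begin{align*}
 \E_1[\log W]\le\bar t\,P_1\log h-\int\kappa_u\log f(u,\cdot)\,\nu(du)\le\bar t\,J_K(\theta)\le\bar t\,\Gamma_K .
\end{align*}
For $q\equiv1$ the last bound is $\bar t\,\Gamma_K^{\rec}$.

4.) \emph{Validity for deterministic simulators suffices.} Let $\kappa_u=\delta_{G(u)}$, so that $f(u,G(u))=1-a(u)$, and let $\mu$ have no atoms. Validity was only used for \eqref{eq:key}. By the first inequality in \eqref{eq:dom}, it is enough to show
\begin{align}
 \E_{\mu\kappa^*,\kappa}\Big[W\prod_{k\le n}\big(1-a(U_k)\big)\Big]\le1. \label{eq:discount}
\end{align}
By monotone convergence we may abort the procedure, with $W=0$, when it requests more than a fixed number $t$ of observations.

a.) For $i\le t$ draw independently $V_i\sim\mu$, $\zeta_i\sim R$ and $\gamma_i$ uniform on $[0,1]$. Put $X_i:=\zeta_i$ if $\gamma_i<a(V_i)$, and $X_i:=G(V_i)$ otherwise. By \eqref{eq:kstar} the $X_i$ are i.i.d.\ from $\mu\kappa^*$. Call the run on these data with simulator $G$ the \emph{reference run}. Its inputs are $U_1,\dots,U_n$ and its output is $W$.

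Almost surely, no $V_i$ with $\gamma_i<a(V_i)$ is an input of the reference run. Indeed, on the event $\gamma_i<a(V_i)$ this run agrees with the run in which $X_i$ is replaced by $\zeta_i$. The latter run is independent of $V_i$ and has at most countably many inputs, and $\mu$ has no atoms.

b.) Give each cell of the $j$-th partition of $\Ucal$ a mark $(\gamma,\zeta)$. If the cell contains some $V_i$, use $(\gamma_i,\zeta_i)$ for the first such $i$. Otherwise use a fresh independent copy. The marks are i.i.d.\ and independent of $(V_1,\dots,V_t)$. For $u$ in a cell with mark $(\gamma,\zeta)$ define
\begin{align*}
 G_j(u):=\zeta\quad\text{if }\gamma<a(u),\qquad G_j(u):=G(u)\quad\text{otherwise}.
\end{align*}
Given the marks, $G_j$ is a deterministic simulator, and the $G_j(V_i)$ are i.i.d.\ from its null model. So the output $W^{(j)}$ of the run on these data with simulator $G_j$, and with the same auxiliary randomness, has $\E[W^{(j)}]\le1$.

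c.) Let $F_j$ be the event that the reference run stops, the $V_i$ are distinct, and distinct points among $V_1,\dots,V_t,U_1,\dots,U_n$ lie in distinct cells. On $F_j$ we have $G_j(V_i)=X_i$ for all $i$. The two runs then coincide if $G_j(U_k)=G(U_k)$ for all $k\le n$. For inputs in $\{V_1,\dots,V_t\}$ this holds almost surely by a.). The other distinct inputs have independent fresh marks. So, given everything except the fresh marks, the runs coincide on $F_j$ with probability at least $\prod_{k\le n}(1-a(U_k))$. Repeated inputs only make this product smaller. Thus
\begin{align*}
 1\ge\E[W^{(j)}]\ge\E\Big[\one_{F_j}W\prod_{k\le n}\big(1-a(U_k)\big)\Big].
\end{align*}
Up to a null set, the events $F_j$ increase to the event that the reference run stops. Monotone convergence gives \eqref{eq:discount}. \qed
\end{Prf}

\begin{Prf}[Theorem \ref{thm:online}]
\label{prf:online}
1.) The design used at time $t$ depends only on earlier rounds. So point 1 follows from Lemma \ref{lem:valid} and Theorem \ref{thm:ville}.

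2.) If $Q\ne P_0$, then $\Gamma\ge\JS_K>0$ by Theorem \ref{thm:value}, with $Q$ in place of $P_1$. Fix $\varepsilon\in(0,\Gamma)$. We show that
\begin{align}
 C_\varepsilon:=\sum_{t\ge1}\Pbb_{Q,\kappa}\big(|\log W_t-t\Gamma|>\varepsilon t\big)<\infty . \label{eq:complete}
\end{align}
Let $g_s$ be the conditional mean of $\log E_s$ given the earlier rounds. It is zero for square $s$ and equals $J_K(\hat\theta_{\lfloor\sqrt s\rfloor})$ otherwise. In particular $g_s\le\Gamma$. Regularity with $M_N=O(N^{1/16})$ gives $|\log E_s|\le c\log(s+1)$ for a constant $c$. By Theorem \ref{thm:azuma}, the probabilities of the events $|\log W_t-\sum_{s\le t}g_s|>\varepsilon t/2$ are summable in $t$.

The training blocks are i.i.d., so \eqref{eq:tail} applies with $\xi_N=0$. For large $t$, outside an event of probability at most $\sum_{N\ge\lfloor t^{1/4}\rfloor}e^{-\sqrt N}$, we therefore have $g_s\ge\Gamma-\varepsilon/4$ for all non-square $s\in[\sqrt t,t]$. These probabilities are summable in $t$ as well. The at most $2\sqrt t$ remaining rounds contribute $O(\sqrt t\log t)$ to $\sum_{s\le t}(\Gamma-g_s)$. This proves \eqref{eq:complete}, and the Borel--Cantelli lemma gives the almost sure limit.

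For $t\ge\log(1/\alpha)/(\Gamma-\varepsilon)$, the event $\tau_\alpha>t$ implies $\log W_t<t(\Gamma-\varepsilon)$. Hence
\begin{align}
 \E_{Q,\kappa}[\tau_\alpha]\le1+\frac{\log(1/\alpha)}{\Gamma-\varepsilon}+C_\varepsilon . \label{eq:tau}
\end{align}

3.) A test as in point 3 becomes a valid procedure by reporting $W=1/\alpha$ when it stops. Having budget $K$, it stops almost surely under $\Pbb_{Q,\kappa}$. So \eqref{eq:converse} gives $\log(1/\alpha)\le\Gamma\cdot\E_{Q,\kappa}[\tau]$, which is point 3. Our own test has budget $K$ by \eqref{eq:tau} and Wald's identity. Combining this lower bound with \eqref{eq:tau}, and letting $\alpha\to0$ and then $\varepsilon\to0$, completes the proof of point 2. The argument for recorded access is the same. \qed
\end{Prf}

\end{document}
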